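# Bicycle with Hidden Genes: What Knockouts on a Gene Panel Can and Cannot Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation screens are often analysed on a small panel of genes, with the aim of predicting knockouts that were never performed. In linear structural equation models the omitted genes do no harm, since the control and the single knockouts determine every combinatorial knockout. We ask what remains of this in Bicycle, which describes cells by the steady state of a linear stochastic differential equation. We assume perfect interventions, independent noise, and a steady state under every panel knockout. With one condition per target set and any finite number of hidden genes, we characterize the possible panel distributions exactly: (i) the means obey one linear structural model, (ii) the regression slopes on the knocked-out genes obey a second, unrelated one, and (iii) the residual covariances are arbitrary positive definite matrices, chosen separately for each target set. Few hidden genes suffice to defeat covariance prediction. On a panel of $G$ genes, we construct two networks with one hidden gene each that agree on all knockouts of fewer than $\lfloor (G-2)/3\rfloor$ genes, yet differ by an arbitrary factor in a variance at the next order. If large edge weights are allowed, three added hidden genes can inflate a variance in any one condition of any network while changing all other conditions arbitrarily little.

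**Keywords:** Cyclic Graphs, Continuous Lyapunov Models, Latent Variables, Combinatorial Interventions

## 1. Introduction

A perturbation screen can cover only a tiny fraction of all combinations of target genes. A main reason to fit a causal model is to predict the remaining ones. Bicycle (Rohbeck et al., 2024) does so with an Ornstein–Uhlenbeck process whose drift encodes a possibly cyclic gene regulatory network. Its predictions are scored by the likelihood of held-out knockouts and by the error in predicting each gene from the others. Both scores depend on the predicted covariance.

The identifiability theory of Bicycle assumes that every gene is modeled. Its application to real data uses 61 of roughly 20,000 human genes. For a linear structural equation model (SEM) this gap would not affect prediction, because the margin on a panel is again a linear SEM, with correlated errors. In Bicycle, a path through a hidden gene also delays the signal, and the steady-state covariance is sensitive to delays. This raises a basic question: *if a panel is part of a larger Bicycle model, what do some knockouts of panel genes imply about the others?*

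We answer this question by describing all families of distributions that can occur on the panel, with one condition per target set and no bound on the number of hidden genes (Theorem 1). Single knockouts that shift their targets determine the means and regression slopes of all combinatorial knockouts. The residual covariance of a held-out knockout is unconstrained, even when every other knockout has been observed exactly. So are the direct effects between panel genes.

We then bound the number of hidden genes. With none, the control and the single knockouts determine the model. With one, there are finely tuned networks on 61 panel genes that agree on all knockouts of up to 18 genes and disagree on a knockout of 19 (Theorem 2). With three, and no bound on the weights, no network admits an honest finite upper confidence bound for an unseen variance (Theorem 3). A weak-coupling assumption restores approximate prediction (Proposition 1).

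## 2. Related Work and Background

**Cyclic Structural Models** Linear cyclic SEMs with confounding are closed under marginalization, and the control together with all single interventions identifies the marginal model (Hyttinen et al., 2012; see also Bongers et al., 2021). Our recovery of means and slopes uses the same linear algebra, which also underlies modular response analysis (Kholodenko et al., 2002). In nonlinear confounded models, joint effects need not be determined by single interventions (Saengkyongam and Silva, 2020). The failure found here occurs in a linear Gaussian model.

**Fully Observed Lyapunov Models** Dettling et al. (2023) study identifiability from one covariance matrix. Rohbeck et al. (2024, Theorem 3) identify Bicycle from all single knockouts under an invertibility hypothesis. Zweig et al. (2025) treat shift interventions. Salehkaleybar (2026) obtains generic identifiability up to scale from one intervention per strongly connected component, under graphical and nondegeneracy assumptions. These results require all variables to be observed.

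**Lyapunov Models with Latent Variables** The closest work concerns a single, unperturbed distribution. Varando and Hansen (2020) show that a marginal covariance solves a Lyapunov equation with a modified, possibly indefinite, noise matrix. Given the graph, van Seeventer and Salehkaleybar (2026) identify signs of effects, and Garcez Vicente and Salehkaleybar (2026) identify drift coefficients using root nodes as instruments. A knocked-out gene is such a root, and our slopes come from the same block of the Lyapunov equation. To our knowledge, the joint constraints on marginal distributions across knockouts have not been characterized before.

**Transfer Functions** Eliminating hidden states from a linear system gives the dynamical structure function of Gonçalves and Warnick (2008). We use it in the classical bilinear (Laguerre) variable. Our interpolation argument uses peak functions and analytic discs, in the spirit of Poletsky (1991).

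## 3. Methods

We describe the model in Sec. 3.1 and its observable part in Sec. 3.2. We eliminate the hidden genes in Sec. 3.3.

### 3.1. Steady-State Model with Hidden Genes

The genes consist of a panel $O=\{1,\dots,G\}$, with $G\ge2$, and a finite hidden set $H$. Their expression state follows

$$dz=(\alpha-Bz)\,dt+\sigma\,dW,\qquad B=I-A,\quad A=\beta^T. \tag{1}$$

Here $\beta_{hg}$ is the direct effect of $h$ on $g$, the diagonal of $\beta$ is zero, and $\sigma$ is diagonal and positive. Thus every gene, hidden or not, has unit decay rate and its own independent noise.

A *knockout* of $P\subseteq O$ replaces the equation of each $g\in P$ by

$$dz_g=(\hat\alpha^P_g-z_g)\,dt+\hat\sigma^P_g\,dW_g,\qquad \hat\sigma^P_g>0.$$

A *design* fixes one choice of $(\hat\alpha^P,\hat\sigma^P)$ for each $P$. The control is $P=\emptyset$, and we always write $U=O\setminus P$.

Let $A^P$ be $A$ with the rows in $P$ set to zero, and let $B^P=I-A^P$. Put $D=\sigma^2/2$. Let $D^P$ be $D$ with its $P$-block replaced by $\hat D^P=\frac12\operatorname{diag}(\hat\sigma^P)^2$. A model is *admissible* if $B^P$ is stable for every $P\subseteq O$, meaning that its eigenvalues have positive real parts.

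### 3.2. What the Panel Shows

In condition $P$, the steady state of the panel is a Gaussian $\mathcal N(\bar z^P,\omega^P)$, with $z_P\sim\mathcal N(\hat\alpha^P,\hat D^P)$. Regressing the intact genes on the targets gives

$$z_U=\bar z^P_U+R^P(z_P-\hat\alpha^P)+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega^P), \tag{2}$$

with $\varepsilon$ independent of $z_P$ and $\Omega^P\succ0$. We call $R^P$ the *slopes*, $\Omega^P$ the *residual covariance*, and the family $(\bar z_U^P,R^P,\Omega^P)_{P\subsetneq O}$ the *margin* of the model.

As in the identifiability theory of Rohbeck et al. (2024), we treat these Gaussian laws as the data. Equal Gaussian laws on the panel also give equal count distributions under Bicycle's multinomial likelihood.

### 3.3. Eliminating the Hidden Genes

Let $w$ range over the closed unit disc $\overline{\mathbb D}$, and put $u=(1+w)/2$. We write $\oint$ for the average over the unit circle. Define

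$$\Psi(w)=uA_{OH}(I-uA_{HH})^{-1},\qquad N(w)=I-uA_{OO}-u\Psi(w)A_{HO},$$

$$\Phi(w)=D_{OO}+\Psi D_{HH}\Psi^*,\qquad R^P(w)=-N_{UU}^{-1}N_{UP}.$$

**Lemma 1.** *A model is admissible if and only if $I-uA_{HH}$ and all principal submatrices of $N(w)$ are invertible on $\overline{\mathbb D}$. In that case,*

$$N(1)_{UU}\,\bar z^P_U+N(1)_{UP}\,\hat\alpha^P=(\alpha_O+\Psi(1)\alpha_H)_U,\qquad R^P=R^P(0), \tag{3}$$

$$\Omega^P=\oint\big(R^P(w)-R^P(0)\big)\hat D^P\big(R^P(w)-R^P(0)\big)^*+\oint N_{UU}^{-1}\Phi_{UU}N_{UU}^{-*}. \tag{4}$$

The means read $N$ at $w=1$, and the slopes read it at $w=0$. The residual covariances depend on its values on the whole circle.

## 4. Results

All results are theoretical, and the proofs are in Appendices A–D. We write $\mathcal M$ for the set of real $G\times G$ matrices whose principal minors are all positive.

### 4.1. Any Number of Hidden Genes

**Theorem 1.** *Fix a design. A family $(\bar z_U^P,R^P,\Omega^P)_{P\subsetneq O}$ with positive definite $\Omega^P$ is the margin of an admissible model if and only if there are $a\in\mathbb R^G$ and $K,L\in\mathcal M$ with unit diagonal such that, for all $P\subsetneq O$,*

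$$\bar z^P_U=K_{UU}^{-1}\big(a_U-K_{UP}\hat\alpha^P\big),\qquad R^P=-L_{UU}^{-1}L_{UP}. \tag{5}$$

*In that case, the model can be chosen so that $\beta_{OO}$ is any prescribed matrix with zero diagonal.*

The substance of the theorem is its sufficiency part. There is no relation between $K$ and $L$, and no equality or inequality ties any $\Omega^P$ to the rest of the data. In a linear SEM, by contrast, $K=L$ and $\Omega^P=K_{UU}^{-1}S_{UU}K_{UU}^{-T}$ for a single error covariance $S$.

**Corollary 1.** *Fix a design and an admissible model.*

1. *The control and the single knockouts determine $L$, and hence all slopes. If $\hat\alpha_g^{\{g\}}\ne\bar z_g^\emptyset$ for all $g\in O$, they also determine $K$ and $a$, and hence all means.*
2. *For any $P_0\subsetneq O$, replacing $\Omega^{P_0}$ by any positive definite matrix, and changing nothing else, gives the margin of another admissible model.*
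3. *Among models without hidden genes, the control and the single knockouts determine $(\alpha,\beta,\sigma)$.*

By part 2, the expected negative log-likelihood of any Gaussian forecast for $P_0$ is unbounded over the models that fit all other conditions exactly. Part 3 is the baseline, essentially Theorem 3 of Rohbeck et al. (2024). Without hidden genes we have $K=I-\beta^T$ and $L=I-\beta^T/2$. A violation of $I-K=2(I-L)$ therefore certifies that the panel is not a Bicycle model by itself.

### 4.2. Few Hidden Genes

The residual covariances have $2^{G-3}G(G+3)$ free entries in total. They depend rationally on the $(G+|H|)^2$ parameters $(\beta,\sigma)$, so almost every family in Theorem 1 needs exponentially many hidden genes. The failure of prediction needs far fewer.

**Theorem 2.** *Let $k\ge1$, $G\ge3k+2$ and $M>1$. There are a design and two admissible models, each with one hidden gene, such that:*

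1. *their panel distributions coincide under every knockout of fewer than $k$ genes;*
2. *under some knockout of $k$ genes, the variances of one panel gene differ by a factor of more than $M$.*

*In both models, every gene has at most four regulators and all weights lie in $[-2,2]$.*

Already for $G\ge8$, training on all single knockouts does not determine the double knockouts. These examples rely on exact cancellations, and on knockouts that preserve the noise levels of certain genes. The next result is approximate, but it applies to every network and every design.

**Theorem 3.** *Fix a design, an admissible model, $P_0\subsetneq O$, a vector $v\in\mathbb R^G$ vanishing on $P_0$, and $\epsilon_0>0$. One can add three hidden genes, keeping the original genes' rates, noise levels and mutual edges, so that the new model is admissible and:*

1. *its panel mean is within $\epsilon_0$ of $\bar z^P$ for every $P$;*
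2. *its panel covariance is within $\epsilon_0$ of $\omega^P$ for every $P\ne P_0$;*
3. *its panel covariance under $P_0$ is within $\epsilon_0$ of $\omega^{P_0}+vv^T$.*

The added genes form a fast, weakly damped oscillator, and the new edge weights may be large.

The argument of Bahadur and Savage (1956) now applies. Let $\hat V$ be computed from a fixed number of cells in conditions other than $P_0$. Suppose it is an upper confidence bound of level $1-\gamma$ for $\omega^{P_0}_{gg}$, with $g\notin P_0$, over all admissible models with at most three hidden genes. Then $\hat V=\infty$ with probability at least $1-\gamma$ under every admissible model without hidden genes. Indeed, for each $t$, Theorem 3 gives models with $\omega^{P_0}_{gg}>t$ whose sample laws converge to the true one in total variation.

### 4.3. Weakly Coupled Networks

**Proposition 1.** *Suppose that $\sum_h|\beta_{hg}|\le\rho<1$ for every gene $g$, hidden or not. Suppose also that $\hat\sigma_g^P$ does not depend on $P$, and that all entries of all $D^P$ are at most $d$. Then, for $|P|=k\ge1$ and $i,j\in O$,*

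$$\Big|\sum_{S\subseteq P}(-1)^{|P\setminus S|}\,\omega^S_{ij}\Big|\le\frac{d\,\rho^{k-1}}{1-\rho}.$$

Under these assumptions, inclusion–exclusion predicts $\omega^P$ from the knockouts of proper subsets of $P$. The error decays exponentially in $k$, whatever the number of hidden genes.

## 5. Discussion

A Bicycle model seen through a panel consists of two linear structural models and a free family of residual covariances. Hence the means and slopes of unseen knockouts can be predicted without modeling the omitted genes, provided that $K$ and $L$ are estimated separately. Predictions of the residual covariance, and statements about direct edges, need additional assumptions. Our results concern guarantees and do not imply that a fitted model must predict poorly on a particular dataset. Three questions remain open.

**Generic Networks:** Theorem 2 uses special parameters. We do not know how many hidden genes can be tolerated when the true network is generic and the population distributions are known exactly.

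**Repeated Targets:** Theorem 1 allows one condition per target set. Repeating a knockout at several noise levels adds constraints, because Eq. (4) is affine in $\hat D^P$. We have not characterized that larger family.

**Intermediate Coupling:** The constructions for Theorems 1 and 3 use large weights or nearly unstable modes, while Proposition 1 assumes weak coupling. Sharp prediction bounds between these regimes would be useful in practice.

## Appendix A. Constraints on the Margin

### A.1. Proof of Lemma 1

The substitution $w=(1-s)/(1+s)$ maps the closed right half-plane onto $\overline{\mathbb D}\setminus\{-1\}$. It gives $u=1/(1+s)$ and $sI+B^P=(1+s)(I-uA^P)$. Hence $B^P$ is stable exactly when $I-uA^P$ is invertible on $\overline{\mathbb D}$.

For $P=O$, this is the invertibility of $I-uA_{HH}$. For the other $P$, a Schur complement gives

$$\det(I-uA^P)=\det(I-uA_{HH})\det N_{UU}.$$

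This proves the first claim.

The covariance of all genes is $C^P=\int_0^\infty e^{-tB^P}\,2D^P\,(e^{-tB^P})^Tdt$. Apply Plancherel's theorem and substitute $s=i\xi$, $w=e^{i\theta}$, so that $d\xi/(1+\xi^2)=|d\theta|/2$. This yields

$$C^P=\oint(I-uA^P)^{-1}D^P(I-uA^P)^{-*}. \tag{6}$$

We may therefore represent the centered gene $g$ by row $g$ of $(I-uA^P)^{-1}(D^P)^{1/2}$, still written $z_g$. These row-vector functions satisfy

$$z=uA^Pz+e,\qquad \operatorname{Cov}(z_g,z_h)=\oint z_gz_h^*, \tag{7}$$

where $e_g$ is the constant row $g$ of $(D^P)^{1/2}$. Eliminating $z_H$ gives

$$z_P=e_P,\qquad z_U=R^P(w)e_P+N_{UU}^{-1}(e_U+\Psi_{UH}e_H).$$

By the mean value property, $\omega^P_{UP}=R^P(0)\hat D^P$, so $R^P=R^P(0)$. Subtracting $R^P(0)e_P$ from $z_U$ gives Eq. (4). The means solve the linear system in (7) at $u=1$, with the basal rates in place of $e$. This gives the first equation in (3). ∎

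### A.2. Necessity in Theorem 1

For $w\in[-1,1]$, the principal minors of $N(w)$ are real and nonzero, and $N(-1)=I$. Hence $N(0),N(1)\in\mathcal M$. Dividing each row by its diagonal entry turns $N(1)$ into $K$ and $N(0)$ into $L$. Scaling the right-hand side of the mean equation accordingly turns (3) into (5). ∎

### A.3. Proof of Corollary 1

Let $r^g\in\mathbb R^G$ be the column $R^{\{g\}}$, completed by a $1$ in position $g$. By (5), $Lr^g$ vanishes outside position $g$. It is nonzero because $L$ is invertible. Thus $L[r^1,\dots,r^G]$ is an invertible diagonal matrix, and the unit diagonal of $L$ fixes its entries.

The same argument applies to $K$ with the nonzero vectors $\bar z^{\{g\}}-\bar z^\emptyset$, and then $a=K\bar z^\emptyset$. This proves part 1.

Part 2 follows from Theorem 1. For part 3, $H=\emptyset$ gives $\beta^T=2(I-L)$, $\alpha=B\bar z^\emptyset$ and $\sigma^2=B\omega^\emptyset+\omega^\emptyset B^T$. ∎

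## Appendix B. Sufficiency in Theorem 1

We construct an $N$ that is close to $L$ on most of the circle. At finitely many points it has resonances, each of which affects essentially one condition. Hidden noise sources tuned to these points then set the residual covariances.

Let $\mathcal X$ be the open set of complex $G\times G$ matrices with no vanishing principal minor. Let $\mathcal S$ be the space of tuples containing one real symmetric $U\times U$ matrix for each nonempty $U\subseteq O$. For $X\in\mathcal X$ and $b\in\mathbb R^G$, define

$$\Pi(X,b)=\big(\operatorname{Re}\,x_Ux_U^*\big)_U\in\mathcal S,\qquad x_U=X_{UU}^{-1}b_U.$$

### B.1. Isolating One Condition

Let $U_0\subseteq O$ be nonempty, and let $v\in\mathbb R^G$ have no zero entry. Put $c_g=1/(|U_0|v_g)$ for $g\in U_0$, and $c_g=-1/(|U_0|v_g)$ otherwise. Then

$$\theta_U:=\sum_{g\in U}c_gv_g=\frac{|U\cap U_0|-|U\setminus U_0|}{|U_0|} \tag{8}$$

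equals $1$ for $U=U_0$ and is smaller than $1$ for every other $U$.

Call a tuple in $\mathcal S$ *elementary* if one component is positive semidefinite of rank one and all others vanish.

**Lemma 2.** *Every elementary tuple is a limit of tuples $\Pi(X,b)$ with $X\in\mathcal M$.*

*Proof.* By density, we may assume that the nonzero component is $v_{U_0}v_{U_0}^T$, with $v$ as above. For $0<t<1$, take $X=I-tvc^T$ and $b=(1-t)v$. Then $\det X_{UU}=1-t\theta_U>0$, and

$$X_{UU}^{-1}b_U=\frac{1-t}{1-t\theta_U}\,v_U.$$

As $t\to1$, this tends to $v_{U_0}$ for $U=U_0$ and to zero otherwise. ∎

### B.2. Interpolation without Losing Stability

**Lemma 3.** *Let $K,L,X_1,\dots,X_m\in\mathcal M$, and let $C$ be a real $G\times G$ matrix. Let $\zeta_1,\dots,\zeta_m$ be distinct points of the unit circle with positive imaginary part. There are a compact set $\mathcal K\subset\mathcal X$ and real matrix polynomials $N_n$ such that, for large $n$,*

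$$N_n(\overline{\mathbb D})\subset\mathcal K,\quad N_n(1)=K,\quad N_n(0)=L,\quad N_n(-1)=I,\quad N_n'(-1)=C.$$

*Moreover, $N_n(\zeta_j)\to X_j$ for each $j$, and $N_n\to L$ almost everywhere on the circle.*

*Proof.* We first find, for each $X\in\mathcal M$, a real matrix polynomial $f_X$ with

$$f_X(0)=L,\qquad f_X(1)=X,\qquad f_X(\overline{\mathbb D})\subset\mathcal X.$$

The set $\mathcal M$ is open. It contains the segment from $I$ to each of its points, because

$$\det\big((1-t)I+tX\big)_{UU}=\sum_{S\subseteq U}(1-t)^{|U\setminus S|}\,t^{|S|}\det X_{SS}>0\qquad(0\le t\le1).$$

Weierstrass approximation, with an affine correction at the endpoints, thus gives a real polynomial path $\gamma:[0,1]\to\mathcal M$ from $L$ to $X$. This polynomial maps a complex neighborhood of $[0,1]$ into $\mathcal X$.

For $0<r<1$, the function $\log(1-rw)/\log(1-r)$ fixes $0$ and $1$. On $\overline{\mathbb D}$ we have $1-r\le|1-rw|\le2$ and $|\arg(1-rw)|\le\pi/2$. Its values therefore lie within $(\log2+\pi/2)/|\log(1-r)|$ of $[0,1]$. Take $r$ close to $1$, and let $\psi$ be a Taylor polynomial of high degree, rescaled so that $\psi(1)=1$. Then $f_X=\gamma\circ\psi$ has the required properties.

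Next, let $Z=\{1,-1,\zeta_1,\bar\zeta_1,\dots,\zeta_m,\bar\zeta_m\}$. Assign the target $X_\zeta=K$ to $1$, the target $I$ to $-1$, and the target $X_j$ to both $\zeta_j$ and $\bar\zeta_j$. The polynomial $\pi_\zeta(w)=\bar\zeta w(1+\bar\zeta w)/2$ vanishes at $0$, equals $1$ at $\zeta$, and has modulus less than $1$ elsewhere on $\overline{\mathbb D}$. Set

$$F_n(w)=L+\sum_{\zeta\in Z}\Big(f_{X_\zeta}\big(\pi_\zeta(w)^n\big)-L\Big).$$

Conjugate terms pair up, so $F_n$ has real coefficients. Also $F_n(0)=L$.

Choose disjoint neighborhoods of the points of $Z$. Each summand tends to zero uniformly outside its own neighborhood. Consequently:

- the distance from $F_n(w)$ to the compact set $\bigcup_\zeta f_{X_\zeta}(\overline{\mathbb D})\subset\mathcal X$ tends to zero, uniformly on $\overline{\mathbb D}$;
- $F_n(\zeta)\to X_\zeta$ for $\zeta\in Z$;
- $F_n\to L$ pointwise on $\overline{\mathbb D}\setminus Z$.

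Two corrections that tend to zero uniformly complete the proof. Adding

$$\tfrac12w(w+1)\big(K-F_n(1)\big)+\tfrac12w(w-1)\big(I-F_n(-1)\big)$$

makes the values at $\pm1$ exact. Adding $E\,(w^{2l+1}-w)/(2l)$ then changes the derivative at $-1$ by $E$ and leaves the values at $0,\pm1$ unchanged. Its norm is at most $\|E\|/l$. We choose $E$ to make the derivative equal to $C$, and then $l>n\|E\|$. ∎

### B.3. Construction of the Model

Let $a,K,L,\beta_{OO}$ and the tuple $\Omega=(\Omega^{O\setminus U})_U$ be given. Say that $E_1,\dots,E_m$ *surround* $\Omega$ if they form a basis of $\mathcal S$ in which all coordinates of $\Omega$ are strictly positive. This property is stable under small changes of the $E_j$ and of $\Omega$.

**Step 1: resonances.** For each $U$, take the outer products $yy^T$, where $y$ is a coordinate vector of $\mathbb R^U$ or a sum of two distinct ones. They form a basis of the symmetric matrices, and their sum is positive definite. A congruence carries this sum to $\Omega^{O\setminus U}$. Hence some elementary tuples surround $\Omega$. By Lemma 2, so do some tuples $\Pi(X_j,b_j)$, $1\le j\le m$, with $X_j\in\mathcal M$.

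**Step 2: the transfer function.** Apply Lemma 3 with $C=-\beta_{OO}^T/2$. Let $\Xi_n\in\mathcal S$ collect the first integrals in Eq. (4), computed from $N_n$. The integrands are uniformly bounded because $N_n$ takes values in $\mathcal K$. They tend to zero almost everywhere because $N_n\to L=N_n(0)$. Thus $\Xi_n\to0$. Fix $n$ so large that, with $N=N_n$ and $\Xi=\Xi_n$, the tuples $\Pi(N(\zeta_j),b_j)$ surround $\Omega-\Xi$.

**Step 3: tuned noise.** Let $\phi_j$ be the real polynomial

$$(1+w)\sum_{l=0}^{l_0}\operatorname{Re}(\zeta_j^l)\,w^l,$$

rescaled so that $\oint|\phi_j|^2=1$. On the circle, the sum is bounded uniformly in $l_0$ away from $\zeta_j$ and $\bar\zeta_j$, while its $L^2$ norm diverges. As $l_0\to\infty$, the density $|\phi_j|^2$ therefore concentrates at these two points, equally by symmetry. It follows that

$$\Theta_j:=\Big(\oint|\phi_j|^2\,N_{UU}^{-1}(b_jb_j^T)_{UU}N_{UU}^{-*}\Big)_U\longrightarrow\Pi(N(\zeta_j),b_j).$$

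Fix $l_0$ so large that $\Theta_1,\dots,\Theta_m$ surround $\Omega-\Xi$.

**Step 4: the network.** Expand $N=I-\sum_{l\ge1}C_lu^l$. Since $N'(-1)=-\beta_{OO}^T/2$, we have $C_1=\beta_{OO}^T$, and we set $A_{OO}=C_1$.

Add hidden layers $1,\dots,\deg N-1$, each with $G$ genes. Connect the panel to layer $1$, and each layer to the next, by the identity matrix. Connect layer $l$ to the panel by $C_{l+1}$. The resulting network has the transfer function $N$.

Since $\phi_j(-1)=0$, we can write $\phi_jb_j=\sum_{l\ge1}b_{jl}u^l$ with real vectors $b_{jl}$. For each $j$, add a hidden chain $h_{j1}\to h_{j2}\to\cdots$ with unit weights and one gene per term. Connect $h_{jl}$ to the panel with weights $b_{jl}$. These chains leave $N$ unchanged, and the column of $\Psi$ belonging to $h_{j1}$ is $\phi_jb_j$.

The matrix $A_{HH}$ is nilpotent and $N(\overline{\mathbb D})\subset\mathcal X$, so the model is admissible by Lemma 1. With $\alpha_O=a$ and $\alpha_H=0$, Eq. (3) gives the prescribed means and slopes.

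**Step 5: exact covariances.** Give $h_{j1}$ the noise level $D_{h_{j1}h_{j1}}=\lambda_j$, and give every other gene the level $\eta$. By Eq. (4), the tuple of residual covariances is

$$\Xi+\sum_{j=1}^m\lambda_j\Theta_j+\eta\,\Theta_0,$$

where $\Theta_0$ depends on neither $\lambda$ nor $\eta$. For small $\eta>0$, the $\Theta_j$ still surround $\Omega-\Xi-\eta\Theta_0$. Taking the $\lambda_j>0$ to be its coordinates yields exactly $\Omega$. ∎

## Appendix C. Proof of Theorem 2

It suffices to treat $G=3k+2$, since isolated genes can be added to both models. The panel consists of a gene $y_0$, genes $s_j,p_j,q_j$ for $1\le j\le k$, and a reporter $r$. The hidden gene is $x$. For $j\ge1$, we abbreviate $y_j=s_j+p_j+q_j$.

For $0\le\kappa<1$, we specify the unperturbed network in the notation of Eq. (7):

$$y_0=e_{y_0},\qquad s_j=e_{s_j},\qquad p_j=u(y_{j-1}-s_j)+e_{p_j},\qquad q_j=-u(y_{j-1}+s_j)+e_{q_j},$$

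$$x=u\big(2(1-\kappa)y_k+\kappa r\big)+e_x,\qquad r=u\big(x-(1-\kappa)y_k\big)+e_r.$$

The entries of $D$ are $1+\tau$ for $y_0$, $2j-1$ for $s_j$, $1$ for $p_j$ and $q_j$, and $d_\kappa$ for $r$ and $x$. The numbers $\tau\ge0$ and $d_\kappa>0$ are chosen below. We take $\alpha=0$.

Call the panel genes other than $r$ *upstream*. In the design, upstream genes keep their noise levels when knocked out, $\hat\sigma_r^P=1$, and $\hat\alpha^P$ is arbitrary.

The bounds on weights and regulators are clear. The only possible cycle is $r\leftrightarrow x$, and $1-\kappa u^2\ne0$ on $\overline{\mathbb D}$, so the model is admissible. The upstream distribution does not depend on $\kappa$. Hence neither does the panel distribution when $r\in P$. From now on, let $r\notin P$.

### C.1. The Upstream Genes

Suppose first that $\tau=0$. We claim that, for every knockout and on the unit circle:

- $y_jy_j^*=2j+1$;
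- $y_jg^*$ is a polynomial in $w$ for each upstream gene $g$ with index at most $j$.

This is clear for $j=0$. For the induction step, put $a=(s_j-y_{j-1})/2$ and $b=(s_j+y_{j-1})/2$. With $\nu=(2j-1)/2$, the induction hypothesis gives $aa^*=bb^*=\nu$ and $ab^*=0$.

Let $\chi_p=1$ if $p_j$ is knocked out, and $\chi_p=-w$ otherwise. Define $\chi_q$ in the same way. Since $1-2u=-w$,

$$p_j=(\chi_p-1)a+e_{p_j},\qquad q_j=(\chi_q-1)b+e_{q_j},\qquad y_j=\chi_pa+\chi_qb+e_{p_j}+e_{q_j}.$$

Because $|\chi_p|=|\chi_q|=1$, we obtain $y_jy_j^*=2\nu+2=2j+1$. Furthermore,

$$y_js_j^*=\nu(\chi_p+\chi_q),\qquad y_jp_j^*=\nu(1-\chi_p)+1,\qquad y_jq_j^*=\nu(1-\chi_q)+1.$$

For an earlier gene $g$, we have $y_jg^*=\frac12(\chi_q-\chi_p)\,y_{j-1}g^*$. All of these are polynomials, which proves the claim.

The coefficient of $y_{j-1}$ in $y_j$ is $\frac12(\chi_q-\chi_p)$. It equals $\pm u$ if exactly one of $p_j,q_j$ is knocked out, and zero otherwise. Call $P$ *open* if it contains exactly one of $p_j,q_j$ for every $j$. The noise of $y_0$ reaches $y_k$ with coefficient $\pm u^k$ if $P$ is open, and does not reach it otherwise. An open set has at least $k$ elements, and some open sets have exactly $k$.

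### C.2. The Reporter

Eliminating $x$ gives

$$r=F_\kappa\,y_k+\frac{e_r+ue_x}{1-\kappa u^2},\qquad F_\kappa(w)=\frac{(1-\kappa)\,uw}{1-\kappa u^2}.$$

We have $F_\kappa(1)=1$, $F_\kappa(0)=0$ and $|F_\kappa|\le1$ on $\overline{\mathbb D}$. The first identity shows that $r$ has the same mean as $y_k$, for every $\kappa$.

For $\tau=0$ and upstream $g$, the claim and the mean value property give

$$\operatorname{Cov}(r,g)=\oint F_\kappa\,y_kg^*=0.$$

Define $d_\kappa$ by

$$(2k+1)\oint|F_\kappa|^2+d_\kappa\oint\frac{1+|u|^2}{|1-\kappa u^2|^2}=2k+2.$$

It is positive because $|F_\kappa|\le1$. With this choice, $\operatorname{Var}(r)=2k+2$ when $\tau=0$.

Now let $\tau>0$. Covariances are linear in the noise levels. If $P$ is not open, the additional noise does not reach $r$. Then $\operatorname{Cov}(r,g)=0$ and $\operatorname{Var}(r)=2k+2$ still hold, and the panel distribution does not depend on $\kappa$. This proves part 1.

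If $P$ is open, then

$$\operatorname{Var}(r)=2k+2+\tau\oint|u^kF_\kappa|^2.$$

As $\kappa\to1$, we have $F_\kappa(w)\to0$ for $w\neq1$, so the integral tends to zero by bounded convergence. Choose $\kappa$ such that the integral is less than $1/M$ times its value at $\kappa=0$. For large $\tau$, the models with parameters $0$ and $\kappa$ satisfy part 2. ∎

## Appendix D. Arbitrary and Weakly Coupled Networks

### D.1. Proof of Theorem 3

Let $U_0=O\setminus P_0$. After a small perturbation, we may assume that $v$ has no zero entry on $U_0$. Replace its entries on $P_0$ by ones, and define $c$ and $\theta_U$ as in Eq. (8). Extend $v$ and $c$ by zeros to the original hidden genes. Let $v^U$ be $v$ with its entries outside $U$ set to zero, so that $v^{U_0}$ is the vector to be matched.

For $\xi>0$, put

$$x^P=i\xi\,(i\xi I+B^P)^{-1}v^U,\qquad \vartheta^P=\operatorname{Re}\,c^Tx^P.$$

As $\xi\to\infty$, we have $x^P\to v^U$ and $\vartheta^P\to\theta_U$. Fix $\xi$ so large that $\vartheta^{P_0}>\vartheta^P$ for all other $P\subseteq O$, and that $x^{P_0}$ is as close to $v^{U_0}$ as we need.

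Let $f=(1,e^{2\pi i/3},e^{4\pi i/3})^T/\sqrt3$, and define

$$J(t)=(t-i\xi)ff^*+(t+i\xi)\bar ff^T+\tfrac13(3-2t)\mathbf 1\mathbf 1^T.$$

This real matrix has unit diagonal and eigenvalues $t\mp i\xi$ and $3-2t$.

For $\eta,\epsilon>0$, put $\delta=\vartheta^{P_0}+\eta$. Add three genes with basal rates zero and $\sigma^2=\epsilon\eta$. Choose their edges so that the drift matrix in condition $P$ is

$$\mathcal B_\epsilon=\begin{pmatrix}B^P&-2\operatorname{Re}(i\xi\,v^Uf^*)\\-\epsilon(f+\bar f)c^T&J(\epsilon\delta)\end{pmatrix}.$$

These matrices are the knockouts of a single model. The noise matrix is $\Sigma_\epsilon=\operatorname{diag}(2D^P,\epsilon\eta I_3)$.

**Stability and means.** At $\epsilon=0$, the eigenvalue $-i\xi$ is simple, with right eigenvector $r_0=(x^P,f)$ and left eigenvector $\ell_0=(0,f)$. Apart from its conjugate, all other eigenvalues have positive real part.

A simple eigenvalue of an analytic matrix family is analytic, as are its eigenvectors $r_\epsilon,\ell_\epsilon$, normalized by $\ell_\epsilon^*r_\epsilon=1$. Its derivative at zero is $\ell_0^*\mathcal B_0'r_0$ (Kato, 1966, Chapter II). Here this gives

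$$\lambda_\epsilon=-i\xi+\epsilon(\delta-c^Tx^P)+O(\epsilon^2),\qquad \ell_\epsilon=\ell_0+O(\epsilon).$$

Since $\delta>\vartheta^P$ for every $P$, the model is admissible for small $\epsilon$. Since $\mathcal B_0$ is invertible and block triangular, the panel means converge to $\bar z^P$ as $\epsilon\to0$.

**Covariances.** Let $C_\epsilon$ solve $\mathcal B_\epsilon C_\epsilon+C_\epsilon\mathcal B_\epsilon^T=\Sigma_\epsilon$. Let $Q_\epsilon=I-2\operatorname{Re}(r_\epsilon\ell_\epsilon^*)$ be the spectral projection for the remaining eigenvalues. On its range, $\mathcal B_\epsilon$ is stable uniformly in small $\epsilon$.

We have $\Sigma_\epsilon\ell_\epsilon=O(\epsilon)$ and $\ell_\epsilon^*\Sigma_\epsilon\ell_\epsilon=\epsilon\eta+O(\epsilon^2)$. Dropping the subscript $\epsilon$, the Lyapunov equation yields

$$\ell^*C\ell=\frac{\ell^*\Sigma\ell}{2\operatorname{Re}\lambda}\to\frac{\eta}{2(\delta-\vartheta^P)},\qquad \ell^*C\bar\ell=\frac{\ell^*\Sigma\bar\ell}{2\lambda}\to0,\qquad (\mathcal B+\bar\lambda I)\,QC\ell=Q\Sigma\ell\to0.$$

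The last relation implies $QC\ell\to0$. The remaining block is

$$QCQ^T=\int_0^\infty e^{-t\mathcal B}Q\,\Sigma\,Q^T(e^{-t\mathcal B})^Tdt.$$

It converges to $\operatorname{diag}(C^P,0)$, because $Q_0$ fixes the coordinate subspace of the original genes and $\mathcal B_0$ acts there as $B^P$.

Adding the blocks, the panel covariance converges as $\epsilon\to0$ to

$$\omega^P+\frac{\eta}{\eta+\vartheta^{P_0}-\vartheta^P}\,\operatorname{Re}\big(x^P_O\,(x^P_O)^*\big).$$

The coefficient equals $1$ for $P=P_0$. For every other $P$, it tends to zero as $\eta\to0$. Choosing first $\xi$, then $\eta$, and then $\epsilon$ completes the proof. ∎

### D.2. Proof of Proposition 1

The absolute row sums of every $A^S$ are at most $\rho$, so the model is admissible. Expanding Eq. (6) and using $\oint u^a\bar u^b=2^{-a-b}\binom{a+b}{a}$ gives the trek rule of Hansen (2025):

$$\omega^S_{ij}=\sum_{a,b\ge0}2^{-a-b}\binom{a+b}{a}\Big((A^S)^aD^S\big((A^S)^T\big)^b\Big)_{ij}.$$

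Each matrix entry is a sum over pairs of directed walks, of lengths $a$ and $b$, from a common gene $t$ to $i$ and $j$. A pair contributes the product of its edge weights, times the factor

$$D^S_{tt}\,\mathbf 1\{\text{no edge of the pair ends in }S\}.$$

Take the alternating sum of this factor over $S\subseteq P$. It vanishes unless the pair visits every gene of $P$, which requires $a+b\ge k-1$. If the pair does visit them all, only $S=\emptyset$ and $S=\{t\}$ can contribute, with opposite signs. The alternating sum then has modulus at most $d$.

For given $a$ and $b$, the absolute products of edge weights sum to at most $\rho^{a+b}$. The binomial coefficients with $a+b=n$, weighted by $2^{-n}$, sum to one. The total is therefore at most $d\sum_{n\ge k-1}\rho^n=d\rho^{k-1}/(1-\rho)$. ∎
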